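\documentclass[12pt,onecolumn]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Qh}{\widehat Q}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}

\title{Exact Quantum Search for Standard Quadratic Programming below the Grover Bound: Complementary Faces and Sign Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard quadratic programming (StQP) is the NP-hard problem of minimizing a quadratic form over a simplex. For rational input of dimension $n$ and binary length $L$, Cesarone, Corradini and Scozzari recently obtained an exact quantum algorithm with $2^{n/2}L^{O(1)}$ gates, the square root of the cost of enumerating all supports. We reduce this count to $2^{n/2-n^{1/21}}L^{O(1)}$ for every instance, and we give a randomized classical algorithm with running time $2^{n-n^{1/21}}L^{O(1)}$. The same saving applies to their bound in terms of the clique number of the convexity graph whenever that parameter is linear in $n$. To our knowledge, these are the first superpolynomial worst-case improvements over exhaustive support search for exact StQP. The proof rests on a dichotomy for the small faces of the Karush--Kuhn--Tucker polytope that contain an optimal vertex. Either linear programming finds this vertex more often than random guessing does, or a whole face can be tested by relatively few lookups in precomputed tables. No quantum random-access memory is assumed. The price is a subexponential number of qubits, together with intermediate measurements.
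\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a symmetric matrix $Q\in\mathbb Q^{n\times n}$, we consider the problem
\[
(\mathrm{StQP})\qquad \min_{x\in\Delta^n}x^TQx,
\qquad \Delta^n=\{x\in\mathbb R^n_+:e^Tx=1\},
\]
where $e$ is the vector of ones. It contains maximum clique and copositivity testing \citep{Bomze1998}, and it remains NP-hard when $Q$ has a single negative eigenvalue \citep{ChenXia2026}. We seek an exact rational minimizer and impose no condition on the spectrum or on the size of the entries. Throughout, $L\ge n$ is the binary length of $Q$ and $[n]=\{1,\dots,n\}$.

\paragraph{Exact approaches to StQP.}
Some global minimizer is determined by its support through a linear system \citep{ScozzariTardella2008}, so enumeration solves StQP in time $2^nL^{O(1)}$. Methods that branch on the Karush--Kuhn--Tucker (KKT) conditions often do much better in practice \citep{Burer2008,Xia2020}, but we know of no better worst-case exponent for them. Instances with more than $1.49^n$ strict local minimizers exist \citep{Bomze2018}.

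The closest work to ours is that of \citet{CCS2026}. Let $U$ bound the clique number of the convexity graph of $Q$, and put
\[
N_U=\sum_{k\le U}\binom nk .
\]
Their main result, Theorem~4, implements quantum minimum finding over supports with $\sqrt{N_U}\,L^{O(1)}\log(1/\delta)$ gates and failure probability $\delta$. For $U\ge n/2$ this is $2^{n/2}$ up to polynomial factors.

\paragraph{The gap: testing many supports at once.}
A search that treats the supports as unrelated black-box candidates cannot improve on these bounds. It is natural to fix the status of all but $r$ indices and to resolve the remaining $2^r$ supports by table lookup. Two obstacles arise. The entries of the reduced problem are too long to serve as a table address. Moreover, each of the $n-r$ fixed indices leaves an inequality behind, and a table indexed by all these inequalities would be larger than the search space.

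\paragraph{Contributions.}
We overcome both obstacles. For any fixed $\alpha>0$ and all $U\ge\alpha n$, Theorem~\ref{thm:main} solves StQP with
\[
\sqrt{N_U}\;2^{-n^{1/21}}L^{O(1)}\log(1/\delta)
\]
quantum gates and classical operations. The choice $U=n$ is valid for every instance. The construction has three parts.
\begin{enumerate}[leftmargin=*]
\item \emph{Sampling by linear programming} (Section~\ref{sec:sampling}). Suppose that many tuples of leftover inequalities can be tight together on the faces through an optimal vertex. Then a randomized linear program recovers that vertex with a superpolynomial advantage over guessing.
\item \emph{Table-based evaluation of faces} (Section~\ref{sec:tables}). In the opposite case, the indicator function of a face is a short signed sum of indicators of polyhedra with few inequalities. A data structure for the signs of exponentially many determinants turns each inequality into a short label, and each term into one lookup.
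\item \emph{Search with coherent table access} (Section~\ref{sec:search}). The tables have low degree over $\mathbb F_2$. They can therefore be read in superposition with ordinary gates at polynomial amortized cost, and both cases admit amplitude amplification.
\end{enumerate}

\paragraph{Scope and positioning.}
Several ideas are borrowed. Counting the ascending edges at a vertex comes from proofs of the upper bound theorem \citep{McMullen1970,Seidel1995}, and Proposition~\ref{prop:rich} is related to the bound of \citet{ONeil1971} on hyperplane cuts of the cube. Our signed decomposition belongs to the family of geometric inclusion--exclusion identities \citep{NaimanWynn1992}, and it is organized in the manner of the container method \citep{KleitmanWinston1982}. The sign tables perform point location, as \citet{Meiser1993} does for hyperplanes, and they use the modular evaluation tables of \citet{KedlayaUmans2011}. Low degree is obtained from the probabilistic polynomials of \citet{Razborov1987} and \citet{Smolensky1987}; see \citet{Williams2014} for their algorithmic use. Coherent access combines the teleportation protocol of \citet{Dalzell2025} with the parallel lookups of \citet{Beals2013}, and we claim no novelty for that step. Our contribution is the dichotomy, the sign tables, and the resulting bounds.

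The saving is superpolynomial, but it does not lower the base $\sqrt2$. It is also purely asymptotic, and it uses far more qubits than the algorithm of \citet{CCS2026}. Section~\ref{subsec:baseline} gives the precise comparison.

\vskip 7pt
\noindent\textbf{Organization.} Section~\ref{sec:polytope} passes from StQP to a simple polytope. Sections~\ref{sec:sampling} and~\ref{sec:tables} treat the two sides of the dichotomy. Section~\ref{sec:search} states and proves the main theorem, and Section~\ref{sec:conclusions} lists open questions. Three proofs are deferred to Appendix~\ref{app:proofs}.

\section{Complementary characterization of StQP}
\label{sec:polytope}

\subsection{Admissible supports}
\label{subsec:admissible}

Let $\Qh$ be obtained from $Q$ by clearing denominators, let $H=\max_{i,j}|\hat q_{ij}|$, and let $v^*$ be the optimal value for $\Qh$. The \emph{convexity graph} $G$ joins $i$ and $j$ when $q_{ii}+q_{jj}-2q_{ij}>0$. A nonempty set $I\subseteq[n]$ is \emph{admissible} if the objective is strictly convex on the face of $\Delta^n$ indexed by $I$ and attains its minimum over that face in the relative interior.

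We use the following facts from \citet[Propositions~1--5]{CCS2026}. The value $v^*$ is the minimum on some admissible face. The minimizer on such a face is rational and computable in polynomial time. Its value is a fraction with denominator at most $T$, for an explicit integer $T=2^{L^{O(1)}}$. In particular, two different admissible values are at least $T^{-2}$ apart. We also use polynomial-time linear programming \citep{Schrijver1986}.

\subsection{A simple polytope}
\label{subsec:simple}

For an $n\times n$ matrix $C$ with positive integer entries, define the polytope
\[
\K=\{z=(x,s)\in\mathbb R^{2n}_+:Cx+s=e\}.
\]
We distinguish the $2n$ \emph{coordinates} $z_j$ from the $n$ \emph{indices} $i$, each of which owns the two coordinates $x_i$ and $s_i$. At a point of $\K$, an index is \emph{open} if both its coordinates are positive, \emph{closed} if both vanish, and \emph{regular} otherwise. A point with no open index is \emph{complementary}.

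We call $\K$ \emph{nondegenerate} if no point has more than $n$ zero coordinates. It is then a simple $n$-dimensional polytope, and the following standard properties hold.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The zero coordinates of a vertex are exactly $n$ in number and parametrize the affine hull of $\K$. Hence a vertex has equally many open and closed indices.
\item If setting a set $Z$ of coordinates to zero defines a nonempty face, then this face has dimension $n-|Z|$ and no other coordinate vanishes identically on it. In particular, every complementary point is a vertex at which all indices are regular.
\item For $c\in\mathbb Z^n$ and a vertex $w$, the function $c^Tx$ equals a constant plus $\sum_{j:w_j=0}\mu_j(w)z_j$ on $\K$. Call $c$ \emph{generic} if no multiplier $\mu_j(w)$ vanishes at any vertex. In that case a vertex $w$ of the face defined by $Z$ minimizes $c^Tx$ on that face if and only if $\mu_j(w)>0$ for all its zero coordinates $j\notin Z$, and the minimizer is unique.
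\end{enumerate}

\begin{proposition}[Reduction to complementary vertices]\label{prop:reduction}
In randomized polynomial time one can compute $C$ and $c$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With probability at least $1-2n2^{-3n}$, the polytope $\K$ is nondegenerate and $c$ is generic.
\item Among the complementary points with $x\ne0$, some point minimizes $e^Tx$. For every such minimizer, the support of $x$ is a clique of $G$, and a global minimizer of StQP can be computed from $x$ in polynomial time.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:reduction}. From now on we assume that the event in (a) holds. Given a rational threshold $\theta$ of length $L^{O(1)}$, a \emph{solution} is a complementary point with $0<e^Tx\le\theta$.

\subsection{Patterns, faces and contacts}
\label{subsec:contacts}

Fix $\alpha\in(0,1/2]$ and put $a=\alpha/2$. We use the parameters
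\[
r=\lfloor n^{1/20}\rfloor,\qquad
t=\Bigl\lfloor\frac{ar}{4\log_2n}\Bigr\rfloor,\qquad
u=\Bigl\lfloor\frac{\sqrt n}{r}\Bigr\rfloor,\qquad
h=\Bigl\lceil\frac{2rn}{u}\Bigr\rceil .
\]
We assume that $n$ is large in terms of $\alpha$. Then $1\le t\le r\le u$ and
\begin{equation}\label{eq:parameters}
\frac{u+2r}{a}\le\frac n{2u},\qquad n^t\le2^{ar/4},\qquad h=O(r^2\sqrt n).
\end{equation}

A \emph{pattern} is a string $\sigma\in\{0,1\}^n$. To \emph{impose} $\sigma_i$ is to require $x_i=0$ if $\sigma_i=0$, and $s_i=0$ if $\sigma_i=1$. To \emph{read} $\sigma_i$ from a point is to set $\sigma_i=0$ if $x_i=0$ there, and $\sigma_i=1$ otherwise. Whether a pattern belongs to a solution can be checked in polynomial time.

For an $r$-set $R\subseteq[n]$, let $P(\sigma,R)$ be the face of $\K$ obtained by imposing $\sigma_i$ for all $i\notin R$. A \emph{contact} of this face is an ordered tuple of distinct indices outside $R$ that are all closed at one of its points. The face is \emph{rich} if it has more than $h^t$ contacts of length $t$, and \emph{poor} otherwise.

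For the analysis, fix a solution $z^*$ whose pattern $\sigma^*$ has $k$ ones, with $an\le k\le(1-a)n$. Our procedures are given $k$ but not $z^*$. A \emph{random pattern} has independent bits, each equal to $1$ with probability $k/n$. Let $p_i\in[a,1-a]$ be the probability that its $i$th bit equals $\sigma_i^*$. Then
\begin{equation}\label{eq:Pi}
\sum_{i=1}^n\frac1{p_i}=2n,\qquad
\Pi:=\prod_{i=1}^np_i\ge\frac1{(n+1)\binom nk}.
\end{equation}
Thus $\Pi$ is the probability of guessing $\sigma^*$ outright.

A regular index at a vertex $w$ is \emph{ascending} or \emph{descending} according as the multiplier of its zero coordinate is positive or negative. Let $g(w)$ be the sum of $1/p_i$ over the ascending indices. A vertex is \emph{nearby} if it lies in $P(\sigma^*,R)$ for some $r$-set $R$. At least one of the following cases holds.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item Some nearby vertex $w$ has $g(w)<n-n/u$.
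\item Every nearby vertex $w$ has $g(w)\ge n-n/u$, and $P(\sigma^*,R)$ is rich for at least half of the $r$-sets $R$.
\item The face $P(\sigma^*,R)$ is poor for at least half of the $r$-sets $R$.
\end{enumerate}

\section{Sampling by linear programming}
\label{sec:sampling}

In cases (I) and (II) we give polynomial-time samplers that output $\sigma^*$ with probability $\Omega(2^t\Pi)$. Each sampler aborts if its linear program is infeasible.

\subsection{Unbalanced vertices}

Put $\eta=a^2/(4u)$. The first sampler works as follows.
\begin{enumerate}[leftmargin=*]
\item Draw a random pattern $\sigma$ and a uniform $2r$-set $E\subseteq[n]$. For each $i\in E$, choose one of the four subsets of $\{x_i,s_i\}$ uniformly and set its members to zero.
\item Put each $i\notin E$ into a set $V$ independently with probability $\eta$. Impose $\sigma_i$ for all $i\notin E\cup V$.
\item Maximize $c^Tx$ over the resulting face. Overwrite the bits of $\sigma$ on $V$ by reading them from the maximizer, and output the pattern.
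\end{enumerate}

\begin{proposition}[Gain from an unbalanced vertex]\label{prop:unbalanced}
In case {\rm(I)}, the first sampler outputs $\sigma^*$ with probability at least $2^t\Pi$.
\end{proposition}

\begin{proof}
Let $w\in P(\sigma^*,R)$ be a vertex with $g(w)<n-n/u$. Its open indices lie in $R$, so by (F1) it has at most $r$ closed indices. Fix a $2r$-set $E$ containing $R$ and all closed indices. Outside $E$, every index is regular at $w$, and reading it from $w$ gives $\sigma_i^*$. Let $Y$ be the set of descending indices outside $E$. By \eqref{eq:parameters} and \eqref{eq:Pi},
\[
\sum_{i\in Y}\frac1{p_i}\ge2n-\frac{2r}a-g(w)\ge n+\frac n{2u}.
\]
With probability at least $(4n)^{-2r}$, the sampler chooses this $E$ and sets to zero exactly those coordinates on $E$ that vanish at $w$. Suppose in addition that $V\subseteq Y$ and that $\sigma$ agrees with $\sigma^*$ outside $V$. By (F3), applied to $-c$, the maximizer is then $w$, and the output is $\sigma^*$. This additional event has probability
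\[
\Pi\prod_{i\notin E}\Bigl(1-\eta+\frac{\eta\,[i\in Y]}{p_i}\Bigr)
\ge\Pi\exp\Bigl(\frac{\eta n}{2u}-\frac{\eta^2n}{a^2}\Bigr)
=\Pi\exp\Bigl(\frac{a^2n}{16u^2}\Bigr).
\]
Here we used $\ln(1+y)\ge y-y^2$ for $|y|\le\eta/a\le1/2$. Since $n/u^2\ge r^2$, the last exponential exceeds $2^t(4n)^{2r}$ for large $n$.
\end{proof}

\subsection{Rich faces}

Closing $t$ indices forces at least $t$ other indices to be open at every vertex. These open indices reveal $t$ elements of the unknown set $R$, which is the source of the gain in the second sampler.
\begin{enumerate}[leftmargin=*]
\item Draw a random pattern $\sigma$, a uniform tuple $W\in[n]^t$ and a uniform $u$-set $V\subseteq[n]$. Abort if $W$ repeats an index or meets $V$.
\item Close the indices of $W$ and impose $\sigma_i$ for all $i\notin V\cup W$. Let $w$ minimize $c^Tx$ over the resulting face.
\item By (F1), the vertex $w$ has at least $t$ open indices, all in $V$. Let $D$ consist of the first $t$ of them. Choose $R'$ uniformly among the $r$-sets with $D\subseteq R'\subseteq V$.
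\item Overwrite the bits of $\sigma$ on $V\setminus R'$ by reading them from $w$, and output the pattern.
\end{enumerate}

\begin{proposition}[Gain from rich faces]\label{prop:rich}
In case {\rm(II)}, the second sampler outputs $\sigma^*$ with probability at least $e^{-4}2^{t-1}\Pi$.
\end{proposition}

\begin{proof}
Fix an $r$-set $R$ and a contact $W_0$ of length $t$ of $P(\sigma^*,R)$. Let $w_0$ minimize $c^Tx$ over the face of $P(\sigma^*,R)$ on which $W_0$ is closed. This vertex is nearby, and its open indices lie in $R$. Let $Y$ be the set of its ascending indices outside $R$. It is disjoint from $W_0$.

Suppose that $W=W_0$, that $V=R\cup X$ for a $(u-r)$-set $X\subseteq Y$, and that $\sigma$ agrees with $\sigma^*$ outside $X$. The face in step 2 arises from the face defining $w_0$ by releasing one coordinate for each index of $X$. All released coordinates have positive multipliers at $w_0$. Hence $w=w_0$ by (F3), and $D\subseteq R$. If moreover $R'=R$, then the output is $\sigma^*$, because $w_0$ is regular on $X$ and satisfies the equations imposed there by $\sigma^*$. Summed over $X$, these events have probability
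\begin{equation}\label{eq:event}
n^{-t}\binom nu^{-1}\binom{u-t}{r-t}^{-1}\,\Pi
\sum_{\substack{X\subseteq Y\\|X|=u-r}}\ \prod_{i\in X}\frac1{p_i}.
\end{equation}

The weights $1/p_i$ are at most $1/a$, and their sum over $Y$ is at least $n-n/u-r/a$. When the elements of $X$ are chosen one at a time, the weight still available is therefore always at least $n(1-2/u)$, by \eqref{eq:parameters}. So the sum in \eqref{eq:event} is at least
\[
\frac{n^{u-r}(1-2/u)^u}{(u-r)!}\ge e^{-4}\binom{n-r}{u-r}.
\]

Events belonging to different pairs $(R,W_0)$ are disjoint, since they prescribe different values of $(R',W)$. In case (II) there are at least $\frac12\binom nrh^t$ such pairs. Using $\binom nr\binom{n-r}{u-r}=\binom nu\binom ur$, we obtain a total probability of at least
\[
\frac{e^{-4}\Pi}2\Bigl(\frac hn\Bigr)^t\frac{\binom ur}{\binom{u-t}{r-t}}
\ge\frac{e^{-4}\Pi}2\Bigl(\frac{hu}{nr}\Bigr)^t
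\ge e^{-4}2^{t-1}\Pi.\qedhere
\]
\end{proof}

\section{Table-based evaluation of poor faces}
\label{sec:tables}

We now show how to test a poor face for a solution in time $n^tL^{O(1)}$, although the face has $2^r$ candidate patterns.

\subsection{Signed decomposition}
\label{subsec:decomposition}

\begin{proposition}[Decomposition of a poor face]\label{prop:decomposition}
Let $P=P(\sigma,R)$ be nonempty and poor. On the affine hull of $P$, its indicator function is a signed sum of at most $n^t$ indicators of sets, each defined by at most $t(h+2r+1)$ strict or weak affine inequalities of length $L^{O(1)}$. Poorness can be tested, and the sets can be listed one after another, in time $n^tL^{O(1)}$ and space $L^{O(1)}$.
\end{proposition}

\begin{proof}
\emph{One step.} For a nonempty face $F$ of $\K$, let $\I(F)$ be the set of coordinates that do not vanish identically on $F$. Let $\Lambda_F$ be the set of vectors $z=(x,s)$ that vanish outside $\I(F)$ and satisfy $Cx+s=\lambda e$ for some $\lambda>0$. Number the coordinates from $1$ to $2n$. Call a coordinate $j$ \emph{$q$-violated} at $z$ if $z_j<0$, or if $z_j=0$ and $j<q$. Let $\chi_{F,q}(z)$ be $1$ if no coordinate of $\I(F)$ is $q$-violated, and $0$ otherwise. On the affine hull of $P$, the indicator of $P$ is $\chi_{P,1}$.

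Choose $o$ in the relative interior of $F$, and put $\pi_jz=o_jz-z_jo$ and $F_j=F\cap\{z_j=0\}$. We claim that, for every $\mathcal H\subseteq\I(F)$ and $z\in\Lambda_F$,
\begin{equation}\label{eq:step}
\chi_{F,q}(z)=[\text{no }j\in\mathcal H\text{ is $q$-violated}]
\Bigl(1-\sum_{\substack{j\in\I(F)\setminus\mathcal H\\F_j\ne\emptyset}}
[j\text{ is $q$-violated}]\,\chi_{F_j,j}(\pi_jz)\Bigr),
\end{equation}
where the brackets are evaluated at $z$.

Let $j_0$ be the first coordinate of $\I(F)$ that minimizes $z_j/o_j$. Some coordinate is $q$-violated if and only if $j_0$ is. Now take any $q$-violated $j\in\I(F)$. Since $z_j\le0$, the vector $\pi_jz$ satisfies $Cx+s=\lambda e$ with $\lambda>0$. It vanishes at $j$ and outside $\I(F)$, and for $j'\in\I(F)$ its coordinate $j'$ has the sign of $z_{j'}/o_{j'}-z_j/o_j$. Hence $j=j_0$ if and only if no coordinate of $\I(F)\setminus\{j\}$ is $j$-violated at $\pi_jz$. In that case $\pi_jz$ is a positive multiple of a point of $F_j$, so $F_j\ne\emptyset$. Whenever $F_j\ne\emptyset$, (F2) gives $\I(F_j)=\I(F)\setminus\{j\}$, and so $\pi_jz\in\Lambda_{F_j}$.

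It follows that, if no member of $\mathcal H$ is $q$-violated, the sum in \eqref{eq:step} equals $1$ when $j_0$ is $q$-violated and $0$ otherwise. If some member of $\mathcal H$ is $q$-violated, both sides vanish. This proves \eqref{eq:step}.

\emph{Recursion.} For a tuple $W$ of length at most $t$, let $\nu(W)$ count the contacts of $P$ of length $t$ that begin with $W$. We apply \eqref{eq:step} recursively, starting from $P$ and the empty tuple. Each node is a contact $W$ of length less than $t$, its face $F$ is the part of $P$ on which $W$ is closed, and we maintain
\[
\nu(W)\le h^{t-|W|}.
\]
At the root this is poorness. At a node $W$, call an index $i\notin R\cup W$ \emph{heavy} if $\nu(W,i)\ge h^{t-|W|-1}$. Since $\nu(W)=\sum_i\nu(W,i)$, there are at most $h$ heavy indices. Let $\mathcal H$ consist of the $2r$ coordinates of $R$ and of the coordinate in $\I(F)$ of each heavy index.

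Every term of the sum in \eqref{eq:step} then corresponds to a contact $(W,i)$ with $i$ not heavy, so the invariant passes to the children. If $|W|=t-1$, every contact $(W,i)$ has $i$ heavy, and the recursion stops.

\emph{Size.} Expanding the recursion gives one term for each node, hence at most $n^t$ terms. Each of the at most $t$ nodes on the path to a term contributes at most $h+2r+1$ sign conditions on linear images of $z$. Relative interior points of polynomial length are found by linear programming, and composing at most $t$ maps $\pi_j$ keeps the length polynomial. At depth $d$ there are at most $n^d$ nodes, and each determines its heavy indices from $n^{t-d}$ linear feasibility problems. Depth-first traversal gives the time and space bounds.
\end{proof}

\subsection{Sign tables}
\label{subsec:signs}

The inequalities just obtained have long coefficients, but only their values at $2^r$ points matter. The next result replaces each of them by a label of $O(r^3)$ bits.

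\begin{proposition}[Sign tables]\label{prop:signs}
Let $P_1,\dots,P_S$, with $S=2^r$, be integer polynomials of degree $O(r)$ in $O(r^2)$ variables whose coefficients have $2^{O(r)}$ bits, and let $\tau\le2^{O(r)}$ be a positive integer. In expected time $2^{O(r^3)}$ one can construct a list $\V\subseteq\mathbb Z^S$ and a lookup table, both of size $2^{O(r^3)}$, with the following property. Given an integer point $X$ with $\max_J|P_J(X)|\le2^\tau$, one can compute the position in $\V$ of a vector with the same signs as $(P_J(X))_{J\le S}$. The number of operations and table reads is polynomial in $r$, $\tau$ and the length of $X$.
\end{proposition}

The proof, in Appendix~\ref{app:signs}, learns the values in decreasing order of magnitude. At each scale, a few linear combinations of the values not yet resolved identify them approximately. These combinations are again polynomials in $X$, so they can be read from tables modulo small primes.

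\subsection{The face predicate}
\label{subsec:predicate}

\begin{proposition}[Testing poor faces]\label{prop:predicate}
Suppose that $L\le2^r$, and fix an $r$-set $R$. A randomized construction with expected time $2^{O(n^{4/5})}$ produces $O(n)$ tables and a predicate $\Theta$, depending only on the bits of $\sigma$ outside $R$, such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Theta(\sigma)$ is computable in time $n^tL^{O(1)}$ and space $L^{O(1)}$, given read access to the tables;
\item each table is a Boolean function of $\ell$ bits with degree at most $d$ over $\mathbb F_2$, where $d\ell=O(n/\log n)$;
\item with probability at least $1-2^{-n}$, every $\sigma$ with $\Theta(\sigma)=1$ has a solution in $P(\sigma,R)$;
\item if $P(\sigma^*,R)$ is poor, then $\Theta(\sigma^*)=1$ with probability at least $1/2-2^{-n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\Theta(\sigma)=0$ if $P=P(\sigma,R)$ is empty or rich. Otherwise, parametrize the affine hull of $P$ by $\zeta\in\mathbb R^r$, as allowed by (F2). Scale every affine function of $\zeta$ that occurs below by a positive integer, so that its coefficients are integers of length $L^{O(1)}$.

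\emph{Labels.} Imposing a string $J\in\{0,1\}^R$ gives a square system $A_J\zeta+b_J=0$. If $A_J$ is nonsingular, let $z_J$ be the corresponding point. By (F1) and (F2), the complementary points of $P$ are precisely the points $z_J$ that lie in $P$, and each occurs once. For an affine function $\varphi=\gamma^T\zeta+\gamma_0$, put
\[
P_J=\det A_J\cdot\det\begin{pmatrix}A_J&b_J\\\gamma^T&\gamma_0\end{pmatrix}.
\]
This equals $(\det A_J)^2\varphi(z_J)$ if $A_J$ is nonsingular, and $0$ otherwise. It is a fixed polynomial of degree $2r+1$ in the $(2r+1)(r+1)$ coefficients of $\varphi$ and of the coordinates of $R$.

Proposition~\ref{prop:signs} applies with $\tau=L^{O(1)}\le2^{O(r)}$. Give the inequality $\varphi>0$ or $\varphi\ge0$ the \emph{label} $\lambda$ that consists of the position returned by that proposition and one bit for strictness. A label has $b=O(r^3)$ bits. It determines the truth value $f_\lambda(J)\in\{0,1\}$ of $P_J>0$ or $P_J\ge0$, respectively, for every $J$. Put $f_\lambda=0$ for unused labels.

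\emph{A parity of solutions.} Choose independent uniform bits $\xi_J$, once for all patterns. Let $\Theta_0(\sigma)\in\mathbb F_2$ be the sum of $\xi_J$ over the solutions $z_J\in P$. It vanishes if $P$ contains no solution, and it is a uniform bit otherwise.

Append the conditions $e^Tx>0$ and $e^Tx\le\theta$ to every term of Proposition~\ref{prop:decomposition}. The first is strict, so its label excludes every $J$ with $A_J$ singular. After repeating conditions if necessary, each term has exactly $m=t(h+2r+1)+2$ labels $\lambda_1,\dots,\lambda_m$, and
\begin{equation}\label{eq:parity}
\Theta_0(\sigma)=\sum_{\text{terms}}\ \sum_J\xi_J\prod_{j=1}^mf_{\lambda_j}(J)\quad\text{in }\mathbb F_2.
\end{equation}

\emph{Reducing the degree.} Choose independent uniform bits $\omega_{ij}$ and tabulate
\[
\Phi(\lambda_1,\dots,\lambda_m)=\sum_J\xi_J\prod_{i=1}^{2r}\Bigl(1+\sum_{j=1}^m\omega_{ij}\bigl(1+f_{\lambda_j}(J)\bigr)\Bigr)\in\mathbb F_2.
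\]
For fixed labels and $J$, the product over $i$ equals $1$ if all $f_{\lambda_j}(J)=1$. Otherwise it equals $0$ except with probability $2^{-2r}$. Hence, for fixed $\sigma$, the sum of $\Phi$ over the terms differs from \eqref{eq:parity} with probability at most $n^t2^r2^{-2r}\le1/4$.

Build $O(n)$ copies of $\Phi$ with independent $\omega$ and the same $\xi$, and let $\Theta(\sigma)$ be the majority of the resulting sums. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ we have $\Theta=\Theta_0$ on all nonempty poor faces. This proves (c) and (d). Part (a) follows from Propositions~\ref{prop:decomposition} and~\ref{prop:signs}.

\emph{Size.} By \eqref{eq:parameters}, $m=O(r^3\sqrt n/\log n)$. Thus $\Phi$ has $\ell=mb=O(r^6\sqrt n/\log n)=O(n^{4/5})$ input bits, which gives the construction time. Each $f_{\lambda_j}(J)$ depends on $b$ of these bits, so $\Phi$ has degree at most $d=2rb=O(r^4)$. Therefore $d\ell=O(r^{10}\sqrt n/\log n)=O(n/\log n)$. The sign table, stored bit by bit, has $d\le\ell=O(r^3)$. This proves (b).
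\end{proof}

\section{Quantum search and resource analysis}
\label{sec:search}

The elementary quantum operations are NOT, CNOT, Toffoli, Hadamard and $Z$ gates, preparations of $|0\rangle$, and single-qubit measurements. A classical random-access machine selects each operation, and the qubits it acts on, from the earlier measurement outcomes. We count all quantum operations and all classical bit operations, including preprocessing. As in \citet{CCS2026}, the model has no noise and no connectivity constraints.

\subsection{Coherent access to tables}

\begin{lemma}[Amortized coherent lookups]\label{lem:lookup}
Let $f:\{0,1\}^\ell\to\{0,1\}$ have degree at most $d\le\ell$ over $\mathbb F_2$ and be stored as a classical table. Put $Z=2^{(d+2)(\ell+1)}$. Then $N$ uses of the map $|y,b\rangle\mapsto|y,b\oplus f(y)\rangle$, interleaved with arbitrary other operations, can be implemented exactly with $(N+Z)\ell^{O(1)}$ operations and $Z\ell^{O(1)}$ additional qubits.
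\end{lemma}

Appendix~\ref{app:lookup} contains the proof. We also use amplitude amplification \citep[Theorem~3]{Brassard2002} in the following form. If a predicate accepts at least a fraction $\varepsilon$ of the bit strings of a given length, then $O(\varepsilon^{-1/2})$ coherent evaluations find an accepted string with probability at least $2/3$. A computation of polynomial space is converted into a clean reversible circuit with a polynomial overhead per step \citep{Bennett1973}.

Our samplers make $O(n)$ random choices. We implement each choice with fair bits, up to relative error $1/n$ in the probability of each outcome. This changes their success probabilities by at most a constant factor.

\subsection{Threshold search}
\label{subsec:algorithm}

\paragraph{Algorithm.}
Given $\theta$, perform the following steps for each $k=1,\dots,U$, and keep any solution that passes exact verification.
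\begin{enumerate}[leftmargin=*]
\item If $k<an$ or $k>(1-a)n$, search the patterns with $k$ ones by amplitude amplification, and proceed to the next $k$.
\item Apply amplitude amplification to each of the two samplers of Section~\ref{sec:sampling}, accepting a seed if its output is the pattern of a solution. Use $O((2^t\Pi)^{-1/2})$ evaluations.
\item Choose a uniform $r$-set $R$ and construct $\Theta$. Apply amplitude amplification to a random pattern, accepting if $\Theta=1$, with $O((2^{ar}\Pi)^{-1/2})$ evaluations. If a pattern is found, try all $2^r$ assignments of its bits on $R$.
\end{enumerate}
Note that $\Pi$ depends only on $n$ and $k$. Every step is stopped at a fixed multiple of its expected cost. The classical version replaces amplitude amplification by independent trials.

\subsection{Correctness and resource bounds}

\begin{theorem}[Exact StQP below the Grover bound]\label{thm:main}
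Fix $\alpha\in(0,1/2]$. Let $Q\in\mathbb Q^{n\times n}$ be symmetric with binary length $L$, let $U\in[\alpha n,n]$ be an integer upper bound on the clique number of $G$, and let $\delta\in(0,1/2]$. An exact rational global minimizer of StQP can be found with probability at least $1-\delta$
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item by a quantum algorithm whose total number of quantum and classical operations is
\[
O\Bigl(\sqrt{N_U}\;2^{-n^{1/21}}L^{O(1)}\log(1/\delta)\Bigr),
\]
using $2^{O(n/\log n)}L^{O(1)}$ qubits;
\item by a randomized classical algorithm in time $O\bigl(N_U\,2^{-n^{1/21}}L^{O(1)}\log(1/\delta)\bigr)$.
\end{enumerate}
The exponent of $L$ is an absolute constant, and the remaining constants depend only on $\alpha$. In particular, taking $U=n$, every instance is solved with $2^{n/2-n^{1/21}}L^{O(1)}\log(1/\delta)$ operations by a quantum algorithm, and in classical time $2^{n-n^{1/21}}L^{O(1)}\log(1/\delta)$.
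\end{theorem}

\begin{proof}
Bounded $n$ is handled by enumeration. If $L>2^r$, then $2^{n^{1/21}}\le L$ for large $n$, so the bounds follow by using step 1 for every $k$ in the argument below. We therefore assume $L\le2^r$. Apply Proposition~\ref{prop:reduction}, and let $z^*$ minimize $e^Tx$ among the complementary points with $x\ne0$. Its pattern has $k\le U$ ones.

\emph{Success probability.} Suppose that $\theta\ge e^Tx^*$, so that $z^*$ is a solution. If $k<an$ or $k>(1-a)n$, step 1 finds a solution with constant probability. Otherwise one of the cases (I)--(III) holds. In cases (I) and (II), step 2 succeeds with constant probability by Propositions~\ref{prop:unbalanced} and~\ref{prop:rich}.

In case (III), the face $P(\sigma^*,R)$ is poor with probability at least $1/2$. By Proposition~\ref{prop:predicate}, with constant probability $\Theta$ then accepts $\sigma^*$ and accepts only faces that contain a solution. A random pattern agrees with $\sigma^*$ outside $R$ with probability at least $\Pi(1-a)^{-r}\ge2^{ar}\Pi$. Hence step 3 also succeeds with constant probability.

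\emph{Cost of one threshold.} We omit factors $L^{O(1)}$. Since $U\ge2an$ and $2a\le1/2$, the layers treated in step 1 have size at most $2^{-\Omega(n)}N_U$. For the other layers, \eqref{eq:Pi} gives $\Pi^{-1}\le(n+1)N_U$. Step 2 thus costs $\sqrt{N_U}\,2^{-t/2}$.

In step 3, one evaluation of $\Theta$ takes $n^t\le2^{ar/4}$ operations and lookups. By Lemma~\ref{lem:lookup} and Proposition~\ref{prop:predicate}(b), the step costs
\[
\sqrt{N_U}\;2^{-ar/2}\,2^{ar/4}+2^{O(n/\log n)}
\]
and uses $2^{O(n/\log n)}$ qubits. We have $N_U=2^{\Omega(n)}$, and $ar/4\ge t/2\ge n^{1/21}$ for large $n$. So each step costs $O(\sqrt{N_U}\,2^{-n^{1/21}})$. The classical versions of steps 2 and 3 cost $N_U2^{-t}$ and $N_U2^{-3ar/4}+2^{O(n^{4/5})}$, which are within the bound in (b).

\emph{Optimization.} On $\K$ we have $0\le e^Tx\le1$. By Cramer's rule, different values of $e^Tx$ at vertices are at least $2^{-L^{O(1)}}$ apart. Bisection over $L^{O(1)}$ thresholds therefore finds an optimal complementary point, provided that no threshold search fails. Every reported solution is verified, so repeating each search $O(\log L)$ times makes the whole bisection succeed with probability at least $2/3$. Proposition~\ref{prop:reduction} converts the result into a global minimizer of StQP. Finally, run the entire algorithm $O(\log(1/\delta))$ times with fresh randomness, and return the best feasible point obtained.
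\end{proof}

\subsection{Comparison baseline}
\label{subsec:baseline}

Up to polynomial factors, Theorem~\ref{thm:main}(a) divides the gate bound of \citet[Theorem~4]{CCS2026} by $2^{n^{1/21}}$ whenever $U$ is linear in $n$. This range includes their worst case. Part (b) makes the same improvement over classical enumeration. Since $Q$ is copositive exactly when its minimum over $\Delta^n$ is nonnegative, the bounds for $U=n$ also hold for copositivity testing. We do not use the recently announced subexponential algorithms for 3-SAT \citep[see][]{Fischer2026}, and we know of no encoding of StQP small enough for them to apply.

The earlier algorithm keeps three advantages. It needs only polynomially many qubits. It covers $U=o(n)$ and the cardinality-constrained problem, for which we prove no improvement. Its polynomial factors are also explicit, whereas our saving appears only at very large $n$. For this reason we report no experiments.

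\section{Conclusions}
\label{sec:conclusions}

Exact StQP can be solved superpolynomially faster than Grover search over supports, and classically faster than enumeration, for arbitrary rational data. The inequalities left behind by a partial assignment are the main difficulty. When they often meet, linear programming exploits their intersections. When they rarely meet, inclusion--exclusion separates them into groups small enough to tabulate.

We have not optimized the exponent $1/21$. It remains open whether StQP admits a classical bound $(2-\varepsilon)^n$ or a quantum bound $(\sqrt2-\varepsilon)^n$. After the reduction of Section~\ref{sec:polytope}, our argument uses neither the symmetry of $Q$ nor second-order optimality, so these are natural sources of further gains. It is also open whether a superpolynomial saving is possible with polynomially many qubits.

\appendix

\section{Deferred proofs}
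\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:reduction}}
\label{app:reduction}

Let $\Gamma=2^{5n}$ and $M=2\Gamma T^2$. Choose the entries of $c$, and the entries on and above the diagonal of a symmetric matrix $E$, independently and uniformly from $\{0,\dots,\Gamma-1\}$. With $I_n$ the identity matrix, put
\[
C=M\bigl((H+1)ee^T-\Qh\bigr)+\Gamma I_n+E.
\]
All entries of $C$ are positive.

(a) Suppose that a point of $\K$ has more than $n$ zero coordinates, and let $B$ be the support of its $x$-part. Then $C_{AB}x_B=e$ for some set $A$ with $|A|=|B|+1$, so $\det[\,C_{AB}\mid e\,]=0$. This determinant is not the zero polynomial on symmetric matrices. To see this, take an injection $\iota:B\to A$ that fixes $A\cap B$, and the symmetric matrix with ones in positions $(\iota(i),i)$ and $(i,\iota(i))$ for $i\in B$, and zeros elsewhere. Its $A\times B$ block is a permutation matrix with one zero row added, so the determinant is $\pm1$.

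A nonzero polynomial of degree at most $n$ vanishes at our random point with probability at most $n/\Gamma$ \citep{Schwartz1980}. A union bound over at most $4^n$ pairs $(A,B)$ shows that $\K$ is degenerate with probability at most $n4^n/\Gamma$. If $\K$ is nondegenerate, each of its at most $n4^n$ multipliers is a nonzero linear function of $c$. Hence $c$ fails to be generic with probability at most $n4^n/\Gamma$.

(b) A complementary point with $x\ne0$ satisfies $x^TCx=e^Tx$. So the point $x/e^Tx\in\Delta^n$ has $C$-value $1/e^Tx$. Conversely, let $\bar x$ maximize the form $C$ over $\Delta^n$, with value $\lambda>0$. The KKT conditions give $C\bar x\le\lambda e$, with equality on the support of $\bar x$, so $\bar x/\lambda$ is the $x$-part of a complementary point. Thus the minimizers in (b) exist and correspond to the maximizers $\bar x$.

If $i\ne j$ are not adjacent in $G$, then $c_{ii}+c_{jj}-2c_{ij}\ge2\Gamma-2E_{ij}>0$, where $c_{ij}$ denotes an entry of $C$. The form $C$ is then strictly convex along $e_i-e_j$, so $i$ and $j$ cannot both lie in the support of $\bar x$. Hence this support is a clique.

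On $\Delta^n$ we have $0<x^T(\Gamma I_n+E)x<2\Gamma$. Comparing $\bar x$ with a minimizer of $\Qh$ gives
\[
\bar x^T\Qh\bar x<v^*+2\Gamma/M=v^*+T^{-2}.
\]
Starting from $x=\bar x$, repeat the following while the support $I$ of $x$ is not admissible.
\begin{itemize}[leftmargin=*]
\item If the objective is not strictly convex on the face $I$, compute a rational $y\ne0$ supported on $I$ with $e^Ty=0$ and $y^T\Qh y\le0$. Choose its sign so that $x^T\Qh y\le0$, and move along $y$ until a coordinate vanishes.
\item Otherwise, move toward the minimizer on the affine hull of the face until a coordinate vanishes.
\end{itemize}
Each move shrinks the support and does not increase the objective. In homogeneous integer coordinates, it combines $x$ with a vector of polynomial length that depends only on $I$ up to sign, so the length of $x$ grows additively by a polynomial amount. After fewer than $n$ moves we reach an admissible support whose minimum is below $v^*+T^{-2}$. By Section~\ref{subsec:admissible}, this minimum is $v^*$.
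\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:signs}}
\label{app:signs}

We use the following result \citep[Chapter~13]{BPR2006}. For $N$ integer polynomials of degree at most $d$ in $D$ variables, with coefficients of at most $\beta$ bits, there are $(2Nd)^{O(D)}$ sign vectors realized on $\mathbb R^D$. They can be listed in time $\beta^{O(1)}(2Nd)^{O(D)}$.

\emph{The list.} Put $\varepsilon=1/(64S)$, and let $\mathcal G$ be the set of integers $m2^j$ with $|m|\le2/\varepsilon$ and $0\le j\le\tau$. Rounding an integer $y$ with $|y|\le2^\tau$ down to $\mathcal G$ changes it by at most $\varepsilon|y|$. List the realizable sign vectors of the $2^{O(r)}$ polynomials $P_J-\gamma$, for $J\le S$ and $\gamma\in\mathcal G$. Each of them determines the vector of the values $P_J$ rounded down to $\mathcal G$, whenever all these roundings exist. Let $\V$ consist of these vectors and the zero vector. It has size $2^{O(r^3)}$ and is built in that time. For every permitted query $X$, with $y=(P_J(X))_J$, there is $v^\circ\in\V$ such that
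\begin{equation}\label{eq:net}
|v_J^\circ-y_J|\le\varepsilon|y_J|\qquad\text{for all }J.
\end{equation}

\emph{The sketch.} Consider the scales $\lambda=2^j$ with $0\le j\le\tau+3$. For $v\in\V$, let $A(v,\lambda)=\{J:|v_J|\le3\lambda/4\}$. A subscript $A$ means that the entries outside $A$ are set to zero. We need a matrix $\Sigma\in\{\pm1\}^{\kappa\times S}$ with
\begin{equation}\label{eq:sketch}
\|\Sigma(v'-v'')_A\|_\infty\ge\|(v'-v'')_A\|_\infty
\end{equation}
for all $v',v''\in\V$ and all sets $A=A(v,\lambda)$. A uniformly random row achieves one such inequality with probability at least $1/2$: condition on all its signs except the one that multiplies an entry of largest modulus. There are at most $(\tau+4)|\V|^3$ inequalities, so $\kappa=O(r^3)$ random rows achieve all of them with probability at least $1/2$. We check \eqref{eq:sketch} and resample if it fails.

\emph{The tables.} For each $A=A(v,\lambda)$, every entry of $\Sigma y_A$ is a fixed integer polynomial in $X$, and its value has modulus at most $S2^\tau$. The primes up to a suitable bound $O(\tau+r)$ have product exceeding $2S2^\tau$. Tabulate each of these polynomials modulo each of these primes, at all residue vectors. This takes $(\tau+r)^{O(r^2)}2^{O(r^3)}=2^{O(r^3)}$ entries. Given $\lambda$, $X$ and the position of $v$, Chinese remaindering now yields $\Sigma y_A$ exactly in polynomial time.

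Write $[\,\cdot\,]_\lambda$ for entrywise truncation to the interval $[-\lambda,\lambda]$, and put $\rho=\lambda/64$. Call $v'\in\V$ \emph{compatible} with $(v,\lambda)$ if $[v'_J]_{\lambda/2}=[v_J]_{\lambda/2}$ for all $J\notin A$. We store a sorted dictionary. Its keys are the triples $(v,\lambda,g)$, with $g\in\rho\mathbb Z^\kappa$, for which some compatible $v'$ satisfies
\begin{equation}\label{eq:key}
\|g-\Sigma v'_A\|_\infty\le3\rho/2.
\end{equation}
The value of a key is one such $v'$, and members of $\V$ are always represented by their positions. Each triple $(v,\lambda,v')$ accounts for at most $4^\kappa$ keys. Hence the dictionary has size $2^{O(r^3)}$, is built in that time, and is read by binary search.

\emph{The query.} We maintain $v\in\V$ with
\begin{equation}\label{eq:invariant}
\|[y]_\lambda-[v]_\lambda\|_\infty\le\lambda/8,
\end{equation}
starting from $v=0$ and $\lambda=2^{\tau+3}$. Suppose that \eqref{eq:invariant} holds with $\lambda\ge2$, and let $A=A(v,\lambda)$.

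For $J\notin A$, the number $y_J$ has the sign of $v_J$ and modulus greater than $5\lambda/8$. Thus $[y_J]_{\lambda/2}=[v_J]_{\lambda/2}$, and $v^\circ$ is compatible by \eqref{eq:net}. For $J\in A$ we have $|y_J|\le\lambda$, so
\[
\|\Sigma(y-v^\circ)_A\|_\infty\le S\varepsilon\lambda=\rho.
\]
Compute $\Sigma y_A$ and round it to a nearest point $g$ of $\rho\mathbb Z^\kappa$. Then $v^\circ$ satisfies \eqref{eq:key}, so $(v,\lambda,g)$ is a key. Let $v'$ be its value. By \eqref{eq:sketch} and \eqref{eq:key}, $\|(v'-v^\circ)_A\|_\infty\le3\rho$. Therefore
\[
\|(v'-y)_A\|_\infty\le3\rho+\varepsilon\lambda\le\lambda/16.
\]
Outside $A$, compatibility gives $[v'_J]_{\lambda/2}=[y_J]_{\lambda/2}$. Since truncation does not increase distances, \eqref{eq:invariant} holds for $v'$ at scale $\lambda/2$.

After $\tau+3$ steps we have $\lambda=1$. The vectors $y$ and $v$ are integral, so their truncations are their sign vectors, and \eqref{eq:invariant} forces these to coincide.
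\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:lookup}}
\label{app:lookup}

After conjugating the target bit by Hadamard gates, it suffices to apply the phase $(-1)^{\varphi(y)}$, where $y$ now has $\ell'=\ell+1$ bits and $\varphi$, the product of $f$ with the target bit, has degree at most $d'=d+1$.

\emph{One lookup.} We follow \citet{Dalzell2025}. Take a copy of the state
\[
|\psi_\varphi\rangle=2^{-\ell'/2}\sum_{y'}(-1)^{\varphi(y')}|y'\rangle,
\]
add the register $y$ to it with CNOT gates, and measure the copy. The outcome $o$ is uniform and independent of the state of the computation, which acquires the phase $(-1)^{\varphi(y\oplus o)}$. It remains to apply the phase of the function $\varphi(y)+\varphi(y\oplus o)$, whose degree is at most $d'-1$. After at most $d'$ rounds only a global phase is left. The rounds use states $|\psi_{\varphi'}\rangle$ for iterated differences $\varphi'$ of $\varphi$. These are indexed by sequences of fewer than $d'$ outcomes, so there are at most $2^{d'\ell'}$ of them. Their truth tables are computed classically in time $Z\ell^{O(1)}$.

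\emph{Preparation in batches.} Let $B=2^{\ell'}$. Following \citet{Beals2013}, we prepare $B$ copies of $|\psi_{\varphi'}\rangle$ with $B\ell^{O(1)}$ gates. Put $B$ address registers in uniform superposition and regard them as query records. Adjoin the $B$ table records $(y,\varphi'(y))$. Sort all records by address, with table records first among equal addresses, using the network of \citet{Batcher1968} and storing the comparator outcomes. One sweep along the sorted list copies each table bit to the query records that follow it. Apply $Z$ gates to these copied bits, and undo the sweep and the sorting. The work registers return to their initial values, and the address registers are left in the state $|\psi_{\varphi'}\rangle^{\otimes B}$.

\emph{Amortization.} Keep a stock for each sequence of outcomes, and prepare a new batch whenever a required stock is empty. The $N$ lookups consume at most $d'N$ states, so at most $d'N/B+2^{d'\ell'}$ batches are prepared. The total cost is $(N+Z)\ell^{O(1)}$. At most $2^{d'\ell'}B=Z$ states are stored at any time.
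\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Basu et~al.(2006)]{BPR2006}
Basu S, Pollack R, Roy M-F (2006) \emph{Algorithms in Real Algebraic Geometry}, 2nd edn. Springer.

\bibitem[Batcher(1968)]{Batcher1968}
Batcher KE (1968) Sorting networks and their applications. \emph{Proc.\ AFIPS Spring Joint Computer Conference}, 307--314.

\bibitem[Beals et~al.(2013)]{Beals2013}
Beals R, Brierley S, Gray O, Harrow AW, Kutin S, Linden N, Shepherd D, Stather M (2013) Efficient distributed quantum computing. \emph{Proc.\ R.\ Soc.\ A} 469:20120686.

\bibitem[Bennett(1973)]{Bennett1973}
Bennett CH (1973) Logical reversibility of computation. \emph{IBM J.\ Res.\ Dev.} 17:525--532.

\bibitem[Bomze(1998)]{Bomze1998}
Bomze IM (1998) On standard quadratic optimization problems. \emph{J.\ Global Optim.} 13:369--387.

\bibitem[Bomze et~al.(2018)]{Bomze2018}
Bomze IM, Schachinger W, Ullrich R (2018) The complexity of simple models: a study of worst and typical hard cases for the standard quadratic optimization problem. \emph{Math.\ Oper.\ Res.} 43:651--674.

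\bibitem[Brassard et~al.(2002)]{Brassard2002}
Brassard G, H{\o}yer P, Mosca M, Tapp A (2002) Quantum amplitude amplification and estimation. \emph{Contemp.\ Math.} 305:53--74.

\bibitem[Burer and Vandenbussche(2008)]{Burer2008}
Burer S, Vandenbussche D (2008) A finite branch-and-bound algorithm for nonconvex quadratic programming via semidefinite relaxations. \emph{Math.\ Program.} 113:259--282.

\bibitem[Cesarone et~al.(2026)]{CCS2026}
Cesarone F, Corradini M, Scozzari A (2026) Exact quantum search for standard quadratic programming: explicit reversible oracles and resource counts. arXiv:2611.37725.

\bibitem[Chen and Xia(2026)]{ChenXia2026}
Chen Y, Xia Y (2026) Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731.

\bibitem[Dalzell et~al.(2025)]{Dalzell2025}
Dalzell AM, Gily\'en A, Hann CT, McArdle S, Salton G, Nguyen QT, Kubica A, Brand\~ao FGSL (2025) A distillation-teleportation protocol for fault-tolerant QRAM. arXiv:2505.20265.

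\bibitem[Fischer(2026)]{Fischer2026}
Fischer N (2026) The hyperclique hypothesis is false. arXiv:2611.03880.

\bibitem[Kedlaya and Umans(2011)]{KedlayaUmans2011}
Kedlaya KS, Umans C (2011) Fast polynomial factorization and modular composition. \emph{SIAM J.\ Comput.} 40:1767--1802.

\bibitem[Kleitman and Winston(1982)]{KleitmanWinston1982}
Kleitman DJ, Winston KJ (1982) On the number of graphs without 4-cycles. \emph{Discrete Math.} 41:167--172.

\bibitem[McMullen(1970)]{McMullen1970}
McMullen P (1970) The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17:179--184.

\bibitem[Meiser(1993)]{Meiser1993}
Meiser S (1993) Point location in arrangements of hyperplanes. \emph{Inform.\ Comput.} 106:286--303.

\bibitem[Naiman and Wynn(1992)]{NaimanWynn1992}
Naiman DQ, Wynn HP (1992) Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics. \emph{Ann.\ Statist.} 20:43--76.

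\bibitem[O'Neil(1971)]{ONeil1971}
O'Neil PE (1971) Hyperplane cuts of an $n$-cube. \emph{Discrete Math.} 1:193--195.

\bibitem[Razborov(1987)]{Razborov1987}
Razborov AA (1987) Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. \emph{Math.\ Notes} 41:333--338.

\bibitem[Schrijver(1986)]{Schrijver1986}
Schrijver A (1986) \emph{Theory of Linear and Integer Programming}. Wiley.

\bibitem[Schwartz(1980)]{Schwartz1980}
Schwartz JT (1980) Fast probabilistic algorithms for verification of polynomial identities. \emph{J.\ ACM} 27:701--717.

\bibitem[Scozzari and Tardella(2008)]{ScozzariTardella2008}
Scozzari A, Tardella F (2008) A clique algorithm for standard quadratic programming. \emph{Discrete Appl.\ Math.} 156:2439--2448.

\bibitem[Seidel(1995)]{Seidel1995}
Seidel R (1995) The upper bound theorem for polytopes: an easy proof of its asymptotic version. \emph{Comput.\ Geom.} 5:115--116.

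\bibitem[Smolensky(1987)]{Smolensky1987}
Smolensky R (1987) Algebraic methods in the theory of lower bounds for Boolean circuit complexity. \emph{Proc.\ 19th ACM STOC}, 77--82.

\bibitem[Williams(2014)]{Williams2014}
Williams R (2014) The polynomial method in circuit complexity applied to algorithm design. \emph{Proc.\ 34th FSTTCS}, 47--60.

\bibitem[Xia et~al.(2020)]{Xia2020}
Xia W, Vera JC, Zuluaga LF (2020) Globally solving nonconvex quadratic programs via linear integer programming techniques. \emph{INFORMS J.\ Comput.} 32:40--56.

\end{thebibliography}

\end{document}
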